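# Growing and Pruning Achieves the Minimax First-Order Training Time for Sparse Strongly Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive pruning shortens federated training by changing the model size along the way. We determine the best possible training time in the cost model of PruneFL, where a round takes a latency $c$ plus a time for each active parameter. We assume that a round returns the exact loss and full gradient, and that the loss is smooth and strongly convex on sparse models, with condition number $\kappa$. For unit parameter times and an initial gap of at most $\Delta$, a deterministic algorithm comes within $\varepsilon$ of the loss of every $s$-sparse model in time
$$O\big(\sqrt\kappa\,(c+s)\log(2\Delta/\varepsilon)+\kappa^{3/2}s\big),$$
without knowing $s$ or $\varepsilon$. We prove a matching lower bound for all randomized methods when $\kappa$ and $\Delta/\varepsilon$ exceed absolute constants, $s$ exceeds a polynomial in $\kappa$ and $\log(\Delta/\varepsilon)$, and the dimension is at least $\kappa s$. In that regime, with $c\le s$, methods that only prune or only grow are slower by a factor $\Omega(\min\{\kappa,\log(\Delta/\varepsilon)\})$. As a consequence of the upper bound, sparse convex optimization with sparsity $O(\kappa s)$ needs only $O(\sqrt\kappa\log(2\Delta/\varepsilon))$ gradients, improving the earlier linear dependence on $\kappa$.

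## I. Introduction

In federated learning (FL), a server repeatedly sends a model to clients that hold the data [2]. On edge devices, a round with a pruned model is much shorter than a round with the full one. Jiang *et al.* [1] found experimentally that the duration of a round is close to $c+\sum_{j\in\mathcal M}t_j$, where $\mathcal M$ is the set of active parameters. Their method, PruneFL, periodically removes and restores parameters to maximize the estimated loss decrease per unit time.

The aim of such a method is to reach each loss level early. The analysis in [1] shows that each reconfiguration maximizes a one-step ratio, and it bounds the gradient on the current mask. It does not bound the total time or compare the result with the best subnetwork. This leaves a question: *how long must it take to match the best small subnetwork when neither its mask nor its size is known, and how should the model size evolve?*

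We answer it for smooth, strongly convex losses accessed through exact gradients. For $t_j=1$, in the regime of Corollary 2, the minimax time is
$$\Theta\big(\sqrt\kappa\,(c+s)\log(\Delta/\varepsilon)+\kappa^{3/2}s\big).\tag{1}$$
The first term is what accelerated gradient descent would spend if it were given the right mask. The second is the cost of finding that mask, the convex analogue of a lottery ticket [3]. This cost is additive and does not depend on the accuracy. Our contributions are as follows.

**Time-optimal pruning.** One run of our algorithm attains (1) for all reference models and accuracies at once. It allows unequal times $t_j$, and it needs smoothness and strong convexity only on sufficiently sparse models (Theorem 1).

**Necessity of growing and pruning.** Even if the minimizer is itself $s$-sparse, every method in this regime needs $\Omega(\sqrt\kappa)$ rounds with $\Omega(\kappa s)$ parameters in the worst case, unless it runs for $e^{\Omega(s/\kappa^2)}$ rounds. A method with a monotone model size pays the second term of (1) multiplied by $\log(\Delta/\varepsilon)$ (Theorem 2 and Corollary 2).

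**Communication.** Suppose that the loss is also globally convex and smooth, and that the reference model is within $O(\varepsilon)$ of the dense optimum. Then clients need not upload full gradients. Their total traffic obeys the upper bound with $c=0$, up to a logarithmic factor, for arbitrarily heterogeneous data (Theorem 3).

## II. Related Work

**Sparse convex optimization.** To match an arbitrary $s$-sparse model, iterative hard thresholding uses $O(\kappa^2s)$ parameters and $O(\kappa\log(1/\varepsilon))$ gradients [4]. Axiotis and Sviridenko reduced the size to $O(\kappa s)$ [5], and then obtained that size with $O(\kappa\log(1/\varepsilon))$ gradients [6]. The latter is the best earlier guarantee we know for our problem. It gives time $O(\kappa(c+\kappa s)\log(1/\varepsilon))$. Under a small-set expansion hypothesis, polynomial-time algorithms cannot replace $\kappa$ in the output size by a smaller power [7]. Our lower bound is unconditional in an oracle model, and it concerns the sizes used during training.

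**Acceleration with sparse iterates.** The closest accelerated result is the homotopy method of Lin and Xiao [8]. It keeps its iterates sparse for $\ell_1$-regularized least squares, under restricted eigenvalue conditions and a regularization weight above the noise level. It does not target the unregularized loss of an arbitrary sparse model. Hard thresholding with momentum is analyzed for well-conditioned problems in [9]. Conditional gradient sliding [10] separates the number of gradients from the number of atoms added, and our inner loop has the same tradeoff. Garber [11] rules out acceleration when a regularizer is accessible only through a weak proximal oracle, which is a different access model. For $\ell_1$-regularized PageRank, acceleration can increase the total work by activating extra coordinates [12].

**Sparse and federated training.** Regrowth and alternating sparse and dense phases are established practice [13], [14]. An information-theoretic obstacle to pruning at initialization is given in [15]. Federated hard thresholding is studied in [16]. Meinhardt *et al.* [17] ask whether acceleration can be combined with sparse-to-sparse training, and note that the known acceleration guarantees do not cover cardinality constraints. Gradient sketches were used for FL in [18].

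**What is new and what is borrowed.** We use Tseng's form of Nesterov acceleration [19], Maurey's sampling argument [20], and geometrically decreasing penalties as in homotopy methods [8]. The lower bound builds on chains of hidden directions [21], [23] and on local smoothing [22]. The new ingredients are an amortized bound on the model size over the whole run, and a convex construction that hides each direction of a chain from sparse queries.

**Roadmap.** Section III defines the model. Section IV gives the algorithm and its optimality. Section V treats communication, and Section VI concludes. Proofs are in the Appendix.

## III. Preliminaries

**Federated learning.** The loss is $F=\sum_np_nF_n$ on $\mathbb R^d$, where client $n$ holds the differentiable function $F_n$. All further assumptions concern $F$ alone. Norms are Euclidean unless stated otherwise.

**Time of one round.** Parameter $j$ has a time $t_j>0$. Write
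$$t(\mathcal M)=\sum_{j\in\mathcal M}t_j,\qquad t_{\max}=\max_jt_j,\qquad \bar c=c+t_{\max},$$
where $c\ge0$. In a round, the server chooses a mask $\mathcal M\subseteq[d]$ and *queries* a model $w$ supported on $\mathcal M$. It receives $F(w)$ and $\nabla F(w)$, and pays $c+t(\mathcal M)$. A *method* is any adaptive, possibly randomized, rule for choosing the queries.

The cost function is that of [1]. There, information about pruned coordinates is uploaded only at reconfigurations, and its cost is left out of the round time. Here it is available in every round. This strengthens the lower bound, and Section V accounts for its transmission in the upper bound.

**Target.** Given a reference model $u$ and $\varepsilon>0$, a round *succeeds* if its query satisfies $F(w)\le F(u)+\varepsilon$. The *training time* is the total cost up to and including the first success. The model $u$ need not be a stationary point.

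## IV. Priced Pruning

### A. The Algorithm

Algorithm 1 runs in stages of $O(\sqrt\kappa)$ iterations. During a stage, adding parameter $j$ incurs a penalty proportional to $\gamma t_j$, where the *price* $\gamma$ converts time into loss. The mask grows within a stage and is pruned at its end. The price then falls by a factor of four. No model size is prescribed.

> **Algorithm 1: Priced pruning**
>
> Input: $\beta,\mu,\Delta,c,(t_j)$. Put $\kappa=\beta/\mu$, $I=\lceil23\sqrt\kappa\rceil$ and $A_i=i(i+1)/2$. Start from $w=0$ and $K=\bar c$.
>
> For each stage $r=0,1,2,\dots$:
>
> 1. Set $\gamma=\gamma_r=\Delta/(4^r\bar c)$, $x_0=z_0=v_0=w$ and $\mathcal M_0=\operatorname{supp}w$. Set $\lambda_j=0$ for $j\in\mathcal M_0$ and $\lambda_j=\sqrt{\beta\gamma t_j}$ otherwise.
> 2. For $i=1,\dots,I$:
>    - (a) Query $y_i=(A_{i-1}x_{i-1}+iv_{i-1})/A_i$ with mask $\mathcal M_{i-1}$. Let $g=\nabla F(y_i)$.
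>    - (b) Let $z_i$ minimize $i\langle g,z\rangle+7I\sum_j\lambda_j|z_j|+2\beta\|z-z_{i-1}\|^2$.
>    - (c) Let $v_i$ minimize $i\langle g,v\rangle+9\beta\|v-z_i\|^2+I^2\gamma\,t(\operatorname{supp}v\setminus\mathcal M_0)$.
>    - (d) Set $x_i=(A_{i-1}x_{i-1}+iv_i)/A_i$ and $\mathcal M_i=\mathcal M_{i-1}\cup\operatorname{supp}v_i$.
>    - (e) While $t(\mathcal M_i)>K$, query the probe with budget $K$ and double $K$.
>    - (f) Query $x_i$ with mask $\mathcal M_i$.
> 3. Let $\bar y=A_I^{-1}\sum_iiy_i$. Set $w_j=\bar y_j$ if $\mu\bar y_j^2>\gamma t_j$, and $w_j=0$ otherwise.

**Probes.** Sort the coordinates outside $\mathcal M_{i-1}$ by decreasing $g_j^2/t_j$, the score used in [1]. Add to $\mathcal M_{i-1}$ the shortest prefix of total time at least $K$, or all these coordinates if there is no such prefix. The *probe* is $y_i-g/\beta$ restricted to the resulting mask. Probes do not affect the iterates. They keep the algorithm from jumping past a small good model to a much larger one.

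Step (b) is soft thresholding. Step (c) is hard thresholding of $\tilde v=z_i-ig/(18\beta)$, which keeps $j\notin\mathcal M_0$ when $9\beta\tilde v_j^2>I^2\gamma t_j$. The server needs $O(d\log d)$ operations per round.

### B. Training Time

**Assumption 1** (at level $B$).

(a) *Restricted smoothness and strong convexity:* whenever $t(\operatorname{supp}x\cup\operatorname{supp}y)\le B$,
$$\tfrac\mu2\|x-y\|^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\tfrac\beta2\|x-y\|^2 .$$

(b) *Initial gap:* $F(x)\ge F(0)-\Delta$ whenever $t(\operatorname{supp}x)\le B$.

For a nonnegative loss one can take $\Delta=F(0)$. All implied constants below are absolute, and we have not optimized them.

**Theorem 1.** *Let $u\in\mathbb R^d$, $S\ge\max\{t(\operatorname{supp}u),t_{\max}\}$, $0<\varepsilon\le\Delta$ and $Q=\bar c+2^{17}\kappa S$. Suppose that Assumption 1 holds at level $20Q$. Then Algorithm 1 succeeds. Up to and including its first success:*

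*(a) the total time is $O\big(\sqrt\kappa(c+S)\log(2\Delta/\varepsilon)+\kappa^{3/2}S\big)$;*

*(b) every queried mask satisfies $t(\mathcal M)\le20Q$;*

*(c) the sum of $t(\mathcal M\setminus\operatorname{supp}u)$ over all rounds is $O(\sqrt\kappa\,c+\kappa^{3/2}S)$.*

The algorithm does not use $u$, $S$ or $\varepsilon$. Part (c) says that the time spent on wrong parameters stays bounded as $\varepsilon\to0$. The reason is that a missing coordinate of $u$ causes extra growth mainly while the price is passing through the scale of that coordinate. Its total effect is a geometric series with sum $O(\kappa t_j)$.

**Corollary 1.** *Let $t_j=1$, $s\ge1$ and $0<\varepsilon\le\Delta$, and let Assumption 1 hold at level $2^{22}\kappa s$. Run Algorithm 1 with $c=\kappa s$. For every $s$-sparse $u$, it succeeds within $O(\sqrt\kappa\log(2\Delta/\varepsilon))$ queries, all of which are $O(\kappa s)$-sparse.*

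This follows by dividing the bound in Theorem 1(a) by $\kappa s$, the minimum cost of a round.

### C. Optimality

In this subsection $t_j=1$. Let $\mathcal F$ be the class of $\beta$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$ with an $s$-sparse minimizer $u$ and $F(0)-F(u)\le\Delta$. The next theorem says that an adversary can force large models during a part of training of its own choice.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge10^5$, and let $W\subseteq\{1,\dots,R\}$ be an interval with $|W|\ge\sqrt\kappa/28$. Let $s\ge8R$ and $d\ge\kappa s$. There is a distribution on $\mathcal F$ such that, for every method and every $L$, the following holds with probability at least $1-4LR\exp(-s/(1536\kappa R^2))$.*

*If one of the first $L$ queries has $F(w)-F(u)\le\frac\Delta{50}e^{-60R/\sqrt\kappa}$, then there are $R$ earlier rounds whose mask sizes $n_1,\dots,n_R$, in chronological order, satisfy*
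$$n_i\ge c_0s\ \text{ for all }i,\qquad n_i\ge c_0\kappa^{3/2}s/|W|\ \text{ for }i\in W.$$

**Corollary 2.** *Let $\kappa\ge10^5$, $\varepsilon\le\Delta/2000$, $c\ge0$, $d\ge\kappa s$ and*
$$s\ge C\kappa^2\log^2(\Delta/\varepsilon)\,\log\big(\kappa\log(\Delta/\varepsilon)\big)$$
*for a sufficiently large absolute constant $C$. For every method, each of the following holds with probability at least $0.9$ on some $F\in\mathcal F$.*

*(a) The training time is $\Omega\big(\sqrt\kappa(c+s)\log(\Delta/\varepsilon)+\kappa^{3/2}s\big)$.*

*(b) If the method succeeds within $e^{s/(5\kappa^2)}$ rounds, it uses $\Omega(\sqrt\kappa)$ rounds with masks of size $\Omega(\kappa s)$.*

*(c) If the method is one whose mask size never increases, or one whose mask size never decreases, the training time is $\Omega\big(\sqrt\kappa(c+\kappa s)\log(\Delta/\varepsilon)\big)$.*

Part (a) and Theorem 1 prove (1). Part (c) covers gradual pruning, purely greedy growth, and methods that exchange parameters at a fixed mask size. It gives a worst-case justification for the choice in [1] to let the size move in both directions.

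## V. Implementation with Sketches

Algorithm 1 needs exact gradient coordinates only on $\mathcal M_0$. Elsewhere it tolerates an estimate $g$ with
$$i\,|g_j-\nabla_jF(y_i)|\le I\lambda_j\qquad\text{for all }j.\tag{2}$$
Such an estimate can be recovered from a linear sketch. By linearity, the weighted sum of the clients' sketches is a sketch of $\nabla F$, so differences between clients play no role.

**Theorem 3.** *Let $t_j=1$ and $c=0$, and assume the hypotheses of Theorem 1 with $S=s$. Suppose also that $F$ is convex, $\beta$-smooth and bounded below on $\mathbb R^d$. Put $D=F(u)-\inf F$, and let $0<p<1$. With probability at least $1-p$, a sketched version of Algorithm 1 succeeds within $L=O(\sqrt\kappa\log(2\kappa s\Delta/\varepsilon))$ exchanges. Until then, each client sends and receives*
$$O\Big(\big[\sqrt\kappa\,s\log(2\Delta/\varepsilon)+\kappa^{3/2}s\,(1+D/\varepsilon)\big]\log(2dL/p)\Big)$$
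*real numbers and indices in total. The protocol does not use $s$, $\varepsilon$ or $D$.*

Clients still compute full gradients locally, as they do in the implementation of [1]. We do not claim that this traffic is optimal among arbitrary communication protocols.

## VI. Conclusion

For smooth, strongly convex losses with exact gradients, and in the regime of Corollary 2, finding a sparse model adds a term of order $\kappa^{3/2}s$ to the time of accelerated training on a known mask. A falling price on parameters attains this bound without a target size. Stochastic gradients, local client steps that avoid the latency, and general nonconvex networks lie outside these results.

## Appendix

### A. Proof of Theorem 1

The first query is $0$, so we may assume $F(u)<F(0)$. Assumption 1 at the midpoint $u/2$ gives $\frac\mu4\|u\|^2\le F(0)+F(u)-2F(u/2)\le2\Delta$. Hence
$$\mu\|u\|^2\le8\Delta.\tag{3}$$

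Fix a stage $r$, with starting point $w$ and price $\gamma$. Define
$$e_i=v_i-z_i,\qquad\Phi_{ij}=2\beta(u_j-z_{ij})^2+4\beta e_{ij}^2,$$
$$k_r=\frac{2\beta\|u-w\|^2}{I^2\gamma}+\frac8\gamma\sum_j\lambda_j|u_j|,\qquad k_{-1}=0.$$
Let $\tau_{ij}=t_j$ if $j\notin\mathcal M_0$ and $v_{ij}\ne0$, and let $\tau_{ij}=0$ otherwise. Lemmas 1 and 2 allow any gradient estimates that satisfy (2).

**Lemma 1.** *With $G=\nabla F(y_i)$, every coordinate $j$ satisfies*
$$iG_j(v_{ij}-u_j)+\beta(v_{ij}-v_{i-1,j})^2+\tfrac34I^2\gamma\tau_{ij}+\Phi_{ij}\le\Phi_{i-1,j}+8I\lambda_j|u_j|.$$

*Proof.* We drop the index $j$. Strong convexity of the objective in step (b) gives
$$ig(z_i-u)+7I\lambda|z_i|+2\beta(z_i-z_{i-1})^2+2\beta(u-z_i)^2\le7I\lambda|u|+2\beta(u-z_{i-1})^2.\tag{4}$$
We claim that step (c) gives
$$ige_i+9\beta e_i^2+I^2\gamma\tau_i\le6I\lambda|z_i|.\tag{5}$$
The left side is the minimum over $v$ of the objective in (c), less $igz_i$. On $\mathcal M_0$, the choice $v=z_i$ has value zero.

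Outside $\mathcal M_0$, put $q=I\lambda/(3\beta)$, so that $I^2\gamma t_j=9\beta q^2$. If $|z_i|\ge q$, the choice $v=z_i$ has value $9\beta q^2\le3I\lambda|z_i|$. Otherwise, let $v=q\operatorname{sign}(z_i)$ with probability $|z_i|/q$, and $v=0$ with the remaining probability. The linear term has mean zero. Each of the other two terms has mean at most $9\beta q|z_i|=3I\lambda|z_i|$. This proves (5).

Next, $|v_i|\le|z_i|+|e_i|\mathbf 1[v_i\ne0]$. So (2) and Young's inequality give
$$i(G-g)(v_i-u)\le I\lambda|u|+I\lambda|z_i|+\beta e_i^2+\tfrac14I^2\gamma\tau_i.\tag{6}$$
Add (4)–(6) and use $(v_i-v_{i-1})^2\le2(z_i-z_{i-1})^2+4e_i^2+4e_{i-1}^2$. ∎

Let $U_i(x)=F(y_i)+\langle\nabla F(y_i),x-y_i\rangle+\frac\beta2\|x-y_i\|^2$. For $J\supseteq\mathcal M_{i-1}\cup\operatorname{supp}u$, let $v^J$ be $v_i$ restricted to $J$, and let $x^J=(A_{i-1}x_{i-1}+iv^J)/A_i$.

**Lemma 2.** *If $t(\mathcal M_{i-1}\cup\operatorname{supp}u)\le20Q$, then every such $J$ satisfies*
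$$A_i\big(U_i(x^J)-F(u)\big)+\tfrac34I^2\gamma\,t\big((\mathcal M_i\cap J)\setminus\mathcal M_0\big)+\frac\mu2\sum_{l\le i}l\|y_l-u\|^2+\sum_{j\in J}\Phi_{ij}\le I^2\gamma k_r.\tag{7}$$

*Proof.* We have $x^J-y_i=(i/A_i)(v^J-v_{i-1})$ and $i^2\le2A_i$. Apply the lower bound of Assumption 1(a) at $y_i$ to the points $x_{i-1}$ and $u$. This gives
$$A_iU_i(x^J)\le A_{i-1}F(x_{i-1})+iF(u)-\tfrac{i\mu}2\|y_i-u\|^2+i\langle\nabla F(y_i),v^J-u\rangle+\beta\|v^J-v_{i-1}\|^2 .$$
Coordinates outside $J$ contribute nothing to the last two terms. Bound the remaining coordinates by Lemma 1.

Do the same for each $l<i$ with $J=[d]$. For these iterations $F(x_l)\le U_l(x_l)$, because $x_l$ and $y_l$ are supported on $\mathcal M_{i-1}$. Summing the inequalities and using $\sum_j\Phi_{0j}=2\beta\|u-w\|^2$ yields (7). ∎

**Lemma 3.** *Suppose that $\mu\|\bar y-u\|^2\le4\gamma_rk_r$ at the end of each stage $r<\bar r$. Then $\sum_{r\le\bar r}k_r\le Q$. Moreover, the initial mask of each stage $r\le\bar r$ satisfies*
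$$t(\mathcal M_0\setminus\operatorname{supp}u)\le4k_{r-1},\qquad t(\mathcal M_0)\le\min\{S,4^{r+1}\bar c\}+8k_{r-1}.\tag{8}$$

*Proof.* The mask is empty for $r=0$. For $r\ge1$, a retained coordinate has $t_j<\mu\bar y_j^2/\gamma_{r-1}$. Summing outside $\operatorname{supp}u$ gives the first bound in (8), and hence $t(\mathcal M_0)\le S+4k_{r-1}$. Summing over all coordinates and using (3) gives $t(\mathcal M_0)\le8k_{r-1}+16\Delta/\gamma_{r-1}$. This proves (8).

Let $w^r$ be the starting point of stage $r$, and put
$$\ell_r=\frac{\mu\|w^r-u\|^2}{\gamma_r},\qquad a_{rj}=|u_j|\sqrt{\frac\mu{\gamma_rt_j}}.$$
Then $a_{r+1,j}=2a_{rj}$, and $\ell_0\le8\bar c$ by (3).

If $j$ is pruned at the end of stage $r$ and $a_{rj}>2$, then $|u_j|>2|\bar y_j|$, so $u_j^2\le4(u_j-\bar y_j)^2$. Hence, for $r<\bar r$,
$$\ell_{r+1}\le64k_r+4\sum_jt_ja_{rj}^2\mathbf 1[a_{rj}\le2].\tag{9}$$

By definition,
$$k_r=\frac{2\kappa}{I^2}\ell_r+8\sqrt\kappa\sum_{j\notin\mathcal M_0}t_ja_{rj},\qquad\sum_{j\notin\mathcal M_0}t_ja_{rj}^2\le\ell_r.$$
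We have $2\kappa/I^2\le1/256$. Also $8\sqrt\kappa\,a\le a^2/256$ when $a>2^{11}\sqrt\kappa$. Therefore
$$k_r\le\frac{\ell_r}{128}+8\sqrt\kappa\sum_jt_ja_{rj}\mathbf 1[a_{rj}\le2^{11}\sqrt\kappa].\tag{10}$$

Since $a_{rj}$ doubles with $r$, for each $j$ we have
$$\sum_ra_{rj}^2\mathbf 1[a_{rj}\le2]\le\tfrac{16}3,\qquad\sum_ra_{rj}\mathbf 1[a_{rj}\le2^{11}\sqrt\kappa]\le2^{12}\sqrt\kappa.$$
Both sums vanish outside $\operatorname{supp}u$. Summing (10) and substituting (9) gives
$$\sum_{r\le\bar r}k_r\le\frac{\bar c}{16}+\frac12\sum_{r<\bar r}k_r+\frac S6+2^{15}\kappa S.$$
Rearranging proves the lemma. ∎

*Proof of Theorem 1.* Let $K^*$ be the least number of the form $2^h\bar c$, with $h$ a nonnegative integer, that is at least $7Q$. Then $K^*<14Q$. Call an iteration *passed* if it ends without any success so far.

We show by induction that $K\le K^*$ until the first success, and that every passed iteration satisfies (7) with $J=[d]$ and with $F(x_i)$ in place of $U_i(x_i)$. The first term of that inequality is positive. Thus it gives
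$$t(\mathcal M_i\setminus\mathcal M_0)\le\tfrac43k_r.\tag{11}$$
For $i=I$, Jensen's inequality and $A_I\ge I^2/2$ also give
$$\mu\|\bar y-u\|^2\le4\gamma_rk_r,\qquad\varepsilon<2\gamma_rk_r.\tag{12}$$

Consider an iteration all of whose predecessors are passed. By (12), Lemma 3 applies up to the current stage. With (11), it gives $t(\mathcal M_{i-1}\cup\operatorname{supp}u)\le S+4Q\le5Q$. So Lemma 2 applies. Every probe with budget $K\le K^*$ has a mask of time at most $5Q+14Q+t_{\max}\le20Q$.

Suppose that a probe with budget $K^*$ is issued. Then $t(\mathcal M_i)>7Q$, so there is a set $N\subseteq\mathcal M_i\setminus\mathcal M_{i-1}$ with $2Q<t(N)\le2Q+t_{\max}$. Take $J=\mathcal M_{i-1}\cup N\cup\operatorname{supp}u$. Since $k_r\le Q$, (7) gives $U_i(x^J)<F(u)$. Also $t(J\setminus\mathcal M_{i-1})\le K^*$.

The minimum of $U_i$ on a mask $\mathcal M\supseteq\mathcal M_{i-1}$ is $F(y_i)-\sum_{j\in\mathcal M}g_j^2/(2\beta)$. The sorted prefix has at least as large a sum of $g_j^2$ as any set outside $\mathcal M_{i-1}$ of time at most $K^*$. Therefore
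$$F(\text{probe})\le U_i(\text{probe})\le U_i(x^J)<F(u),$$
and this probe succeeds.

Thus $K$ never exceeds $K^*$ before a success. If step (f) is reached without a success, then $t(\mathcal M_i)\le K^*$, so $F(x_i)\le U_i(x_i)$. This completes the induction and proves (b).

By (12) and $k_r\le Q$, a success occurs in a stage $\bar r$ with
$$4^{\bar r}\bar c\le8\Delta Q/\varepsilon.\tag{13}$$

We now add up the costs. Each budget $K$ is used by at most one probe. That probe costs at most $3K$, because $t(\mathcal M_{i-1})\le K$ and $\bar c\le K$. So the probes and the successful query together cost $O(Q)$.

Stage $r$ has at most $2I$ other queries, and their masks obey (8) and (11). Since $\sum_rk_r\le Q$, this proves (c). It also bounds the total time by
$$O(IQ)+2I\sum_{r\le\bar r}\big(c+\min\{S,4^{r+1}\bar c\}\big).$$
The stages with $4^r\bar c\le\bar c+S$ contribute $O(\bar c+S)$ to the sum, by a geometric series. By (13), the number of other stages is at most
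$$1+\log_4(8\Delta/\varepsilon)+\log_4\frac Q{\bar c+S},$$
and each contributes at most $c+S$. Finally, $(\bar c+S)\log_4(Q/(\bar c+S))\le Q$ and $Q=O(c+\kappa S)$. This proves (a). ∎

### B. Proof of Theorem 2 and Corollary 2

The notation of this subsection is independent of Algorithm 1. The hard function contains a chain of hidden directions. Each direction is guarded by a *gate*, which hides it unless the query is close to a known dense vector.

**1) Construction.** Put
$$\Lambda=\kappa-1,\qquad\theta=\frac{14}{\sqrt\Lambda},\qquad T=\Big\lfloor\frac1{2\theta}\Big\rfloor,\qquad H=\Big\lfloor\frac\Lambda{40000}\Big\rfloor,$$
$$m=R+T,\qquad\delta=\frac1{2m},\qquad\eta=\frac{\theta\sqrt\delta}{48}.$$
Then $\theta<0.05$, $1/(4\theta)\le T\le|W|$, $m\le2R$ and $H\ge\max\{2,\Lambda/80000\}$. Let $\rho_l=(1-\theta)^{l-1}$ and $\alpha_l=\sqrt\theta\rho_l$. For $j>i$,
$$\sum_{l=i}^{j-1}\alpha_l^2\le\rho_i^2-\rho_j^2,\qquad\sum_{l\ge i}\alpha_l\le\rho_i/\sqrt\theta.\tag{14}$$

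Let $W^+$ be $W$ extended by $T$ indices to the right. For $1\le l\le m$, set $\sigma_l=\lfloor s/(4|W^+|)\rfloor$ if $l\in W^+$, and $\sigma_l=\lfloor s/(4m)\rfloor$ otherwise. Then $\sum_l\sigma_l\le s/2$ and $\sigma_l\ge s/(16R)$. On $W^+$ we have $\sigma_l\ge s/(16|W|)$.

The coordinates form blocks $0,\dots,m$, and $y^{(l)}$ denotes the part of $y$ in block $l$. Block $0$ has $\lfloor s/2\rfloor$ coordinates. Block $l\ge1$ has $\sigma_l$ groups of $H$ coordinates each. This uses at most $\kappa s$ coordinates.

Select one coordinate in each group, uniformly and independently. Let $\xi_l$ be the indicator of the selected coordinates in block $l$, and let $\mathbf 1_l$ be the indicator of the whole block. Define
$$h_l=\frac{\xi_l-\mathbf 1_l/H}{\sqrt{\sigma_l(1-1/H)}},\qquad\bar u^{(l)}=\frac{\alpha_l\mathbf 1_l/H}{\sqrt{\sigma_l(1-1/H)}},\qquad o_i=\sum_{l<i}\alpha_lh_l .$$
Let $\bar u^{(0)}$ be constant, with squared norm $1/H$.

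The vectors $h_l$ are orthonormal and orthogonal to the deterministic vector $\bar u$. We have $\|\bar u^{(l)}\|^2=\alpha_l^2/(H-1)$ for $l\ge1$, so $\|\bar u\|^2\le3/H$. The vector $u=\bar u+o_{m+1}$ is $s$-sparse.

On block $l\ge1$, define the norm
$$N_l(a)=\max\{\langle q,a\rangle:\|q\|\le1,\ |\langle q,h_l\rangle|\le\eta\}.$$
It satisfies $N_l(a)\le\|a\|$ and $N_l(h_l)\le\eta$. Moreover,
$$|\langle h_l,a\rangle|\le\eta\|a\|\quad\Longrightarrow\quad N_l(a)=\|a\|\ \text{ and }\ a\in\partial\big(\tfrac12N_l^2\big)(a).\tag{15}$$

Put $b_l=1+(2(m-l)+1)\delta$ and
$$X_l(y)=\Big(\rho_l^2+\Lambda\|y^{(0)}\|^2+\Lambda\sum_{j=l}^mN_j(y^{(j)})^2\Big)^{1/2}.$$
Define the gate, chain and terminal *pieces*
$$\begin{aligned}G_l(y)&=(b_l+\delta)\|y-o_l\|^2+\rho_lX_l(y)-4\rho_l^2,\\ C_l(y)&=b_l\|y-o_l\|^2+\rho_l^2\big(12-14\langle h_l,y\rangle/\alpha_l\big),\\ Z(y)&=\|y-o_{m+1}\|^2 .\end{aligned}$$
In the order $G_1,C_1,\dots,G_m,C_m,Z$, the quadratic coefficients decrease from $2$ to $1$ in steps of $\delta$. Let $\phi$ be the maximum of all pieces, and let
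$$F(w)=\min_y\big\{\phi(y)+\Lambda\|w-\bar u-y\|^2\big\}.\tag{16}$$

Each $X_l$ is convex, so $\phi$ is $2$-strongly convex. Its shifted Moreau envelope $F$ is therefore $2\Lambda$-smooth and $2\Lambda/(\Lambda+1)$-strongly convex. The ratio of these constants is $\kappa$. Also $\nabla F(w)=2\Lambda(w-\bar u-y)$, where $y$ is the minimizer in (16).

At $y=o_{m+1}$, (14) gives $\|y-o_l\|^2\le\rho_l^2$ and $X_l\le\rho_l\sqrt{1+\Lambda\eta^2}\le2\rho_l$. All pieces are nonpositive there. Since $\phi\ge Z\ge0$, we get $\min F=F(u)=0$.

At $y=-\bar u$, we have $\|y-o_l\|^2\le2.5$ and $X_l\le\sqrt{1+3\Lambda/H}<490$. Hence $F(0)\le\phi(-\bar u)\le500$.

Rescaling the value and the argument of $F$ turns $500$ into $\Delta$ and $2\Lambda$ into $\beta$. Unused coordinates receive the term $\frac\mu2w_j^2$, which reveals nothing. So it suffices to study (16) with $\Delta=500$.

**2) What one round reveals.** Define the thresholds
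$$\tau_i=\tfrac12\lfloor s/2\rfloor\quad(i\notin W),\qquad\tau_i=\tfrac12\max\{\lfloor s/2\rfloor,\,TH\sigma_i\}\quad(i\in W).$$
For a suitable $c_0$, they satisfy the lower bounds claimed for $n_i$.

The interaction starts in *state* $1$. In state $i\le R$, a round is *heavy* if its mask has more than $\tau_i$ coordinates, and *light* otherwise. The state increases by one after each heavy round.

For a round in state $i$, define a truncated function $\psi$ as follows.

- For a light round, take the maximum of the pieces up to $G_i$, and replace $N_j$ by the Euclidean norm for $j\ge i$. This function depends only on $h_1,\dots,h_{i-1}$.
- For a heavy round, take the maximum of the pieces up to $C_i$, and replace $N_j$ by the Euclidean norm for $j>i$. This function depends only on $h_1,\dots,h_i$.

**Lemma 4.** *Let $w$ be queried in state $i\le R$, and put $x=w-\bar u$. Suppose that*
$$|\langle h_j,x\rangle|\le\eta\|x^{(j)}\|\qquad\text{for all }j\ge i.\tag{17}$$
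*Then replacing $\phi$ by $\psi$ in (16) changes neither $F(w)$ nor $\nabla F(w)$. Moreover, $F(w)\ge11\rho_i^2$.*

*Proof.* Let $y$ minimize $\psi(y)+\Lambda\|x-y\|^2$. Put $\omega=\|y-o_i\|$ and $E=\eta\omega\rho_i/\sqrt\theta$. The choice of $\eta$ gives
$$96E\le\delta\omega^2+\theta\rho_i^2.\tag{18}$$

*Step 1: the location of $y$.* The vector $2\Lambda(x-y)$ is a convex combination of subgradients of the active pieces of $\psi$. Their centers vanish on blocks $0,i,\dots,m$, and $\rho_l/X_l\le1$. On each such block $j$, therefore,
$$x^{(j)}=(1+b/\Lambda)y^{(j)}+\chi a_j-\mathbf 1[j=i]\,\nu h_i,\tag{19}$$
where
$$1\le b\le2,\qquad0\le\chi\le\tfrac12,\qquad0\le\nu\le\frac{7\rho_i^2}{\Lambda\alpha_i}=\frac{\theta\alpha_i}{28}.$$
For a light round, $\nu=0$.

On block $0$ and on the blocks whose norm was replaced, $a_j=y^{(j)}$. There $y^{(j)}$ is a multiple of $x^{(j)}$ by a factor in $[1/2,1]$. By (15) and (17), restoring the true norms preserves the values of the retained pieces at $y$. It also keeps their subgradients at $y$ valid.

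On block $i$ in a heavy round, $a_i\in\partial(\frac12N_i^2)(y^{(i)})$. Hence $\|a_i\|\le\|y^{(i)}\|$ and $|\langle h_i,a_i\rangle|\le\eta\|y^{(i)}\|$. Equation (19) gives $\|x^{(i)}\|\le2\|y^{(i)}\|+\nu$. Taking its inner product with $h_i$ and using (17) then gives $|\langle h_i,y\rangle|\le3\eta\|y^{(i)}\|+2\nu$.

Since $\|y^{(j)}\|\le\omega$ for $j\ge i$, in both cases
$$|\langle h_j,y\rangle|\le3\eta\omega+\mathbf 1[j=i]\,\theta\alpha_i/14\qquad(j\ge i).\tag{20}$$

*Step 2: the pieces after $C_i$ are dominated.* From now on all pieces use the true norms and are evaluated at $y$. Let $V_l=\max\{12\rho_l^2,\ \rho_lX_l-4\rho_l^2\}$. By (20),
$$\max\{G_i,C_i\}\ge b_i\omega^2+V_i-42E-\theta\rho_i^2.\tag{21}$$

Let $i<j\le m+1$ and $\zeta=\rho_j/\rho_i$, so that $1-\zeta\ge\theta$. By (14) and (20),
$$\|y-o_j\|^2=\omega^2-2\sum_{l=i}^{j-1}\alpha_l\langle h_l,y\rangle+\sum_{l=i}^{j-1}\alpha_l^2\le\omega^2+6E+3(1-\zeta)\rho_i^2 .$$
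Since $X_j\le X_i$ and $V_i\ge12\rho_i^2$,
$$V_j\le\zeta V_i+4(1-\zeta)\rho_i^2\le V_i-8(1-\zeta)\rho_i^2 .$$
This also holds for $j=m+1$ if we set $V_{m+1}=0$.

The linear term of $C_j$ is at most $42E$, by (20). Every piece after $C_i$ has quadratic coefficient at most $b_i-\delta\le2$. Such a piece is therefore at most
$$(b_i-\delta)\omega^2+V_i+54E-2\theta\rho_i^2 .$$
By (18), this does not exceed the right side of (21).

*Step 3: in a light round, $G_i\ge C_i$.* We first claim that
$$\|x^{(0)}\|^2+\sum_{j\ge i}\|x^{(j)}\|^2\ge\frac{\rho_i^2}{32H}.\tag{22}$$
If $w$ has at most $\lfloor s/2\rfloor/2$ nonzero entries, it vanishes on at least half of block $0$. Then $\|x^{(0)}\|^2\ge1/(2H)$, which suffices.

Otherwise $i\in W$, and $w$ vanishes on at least half of the $TH\sigma_i$ coordinates in blocks $i,\dots,i+T-1$. On these blocks $\rho_l\ge\rho_i/2$. Each such coordinate contributes at least $\theta\rho_i^2/(4\sigma_iH^2)$ to the left side of (22). The claim follows from $T\theta\ge1/4$.

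By Step 1 and (22), $X_i^2\ge\Lambda\rho_i^2/(128H)\ge(17\rho_i)^2$. Using (18) and (20),
$$G_i\ge(b_i+\delta)\omega^2+13\rho_i^2\ge b_i\omega^2+(12+\theta)\rho_i^2+42E\ge C_i .$$

The three steps show that $\phi(y)=\psi(y)$ and $2\Lambda(x-y)\in\partial\phi(y)$. Thus $y$ is also the minimizer in (16), with the same value and gradient. Finally, (18) and (21) give $F(w)\ge\phi(y)\ge(12-2\theta)\rho_i^2\ge11\rho_i^2$. ∎

**3) Proof of Theorem 2.** Fix the internal randomness of the method. Simulate it with answers computed from the truncated functions, until it has used $L$ rounds or reaches state $R+1$.

In this simulation, the event that a given round is in state $i$, and its query on that event, depend only on $h_1,\dots,h_{i-1}$. Condition on these vectors. For $j\ge i$, the quantity $\langle h_j,x\rangle$ is a sum of independent mean-zero terms, one for each group. The term of a group $\mathcal G$ has range at most $2\|x_{\mathcal G}\|/\sqrt{\sigma_j}$. Hoeffding's inequality and $\eta^2\ge1/(48R\kappa)$ give
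$$\Pr\big[|\langle h_j,x\rangle|>\eta\|x^{(j)}\|\big]\le2e^{-\sigma_j\eta^2/2}\le2e^{-s/(1536\kappa R^2)}.$$

Take a union bound over $L$ rounds and $m\le2R$ blocks. With the stated probability, every simulated query satisfies (17). By Lemma 4 and induction, the simulation then coincides with the real interaction.

On this event, every one of the first $L$ queries that is made in a state $i\le R$ has
$$F(w)\ge11(1-\theta)^{2R}\ge11e^{-60R/\sqrt\kappa}>\tfrac{500}{50}e^{-60R/\sqrt\kappa}.$$
So a query that meets the target must come after $R$ heavy rounds. ∎

**4) Proof of Corollary 2.** We may assume that the empty mask is used at most once, since repeating it gives no information. Take
$$R=\Big\lfloor\frac{\sqrt\kappa}{60}\ln\frac\Delta{50\varepsilon}\Big\rfloor,\qquad R_0=\Big\lceil\frac{\sqrt\kappa}{28}\Big\rceil,\qquad L=\lceil\kappa^2Rs\rceil+1.$$
Then $R\ge R_0$ and $R=\Theta(\sqrt\kappa\log(\Delta/\varepsilon))$. The target in Theorem 2 is at least $\varepsilon$. The hypothesis on $s$ makes its failure probability at most $0.1$.

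A run with no success in $L$ rounds costs at least $(L-1)(c+1)$, which suffices for (a) and (c). For the other runs, (a) follows by taking $W=\{1,\dots,R\}$ and summing $c+n_i$.

For (c), let $W$ consist of the last $R_0$ indices if the size never increases, and of the first $R_0$ indices if it never decreases. Monotonicity forces $n_i=\Omega(\kappa s)$ for all $i\le R$.

For (b), apply Theorem 2 with $R_0$ in place of $R$, with $W=\{1,\dots,R_0\}$ and $L=\lfloor e^{s/(5\kappa^2)}\rfloor$. Since $R_0\le\sqrt\kappa/25$, the failure probability is at most $4R_0e^{-s/(5\kappa^2)}\le0.1$.

In each case, averaging over the distribution gives a fixed $F\in\mathcal F$. ∎

### C. Proof of Theorem 3

We use two published facts about a fixed vector $G\in\mathbb R^d$. Each holds with probability at least $1-q$.

- From $O(\log(2/q))$ random linear measurements, one obtains a number $\nu$ with $\|G\|^2\le\nu\le3\|G\|^2$ [24].
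- From $O(b\log(2d/q))$ random linear measurements, one obtains a vector $g$ with $\|g-G\|_\infty^2\le\|G\|^2/b$ [25].

In both cases the random map is described by $O(\log(2d/q))$ words.

Run Algorithm 1 without step (e). In step (a), the clients first send their gradient coordinates on $\mathcal M_0$, together with the first sketch. In a second exchange, they send the second sketch with
$$b=1+\big\lceil i^2\nu/(I^2\beta\gamma)\big\rceil .$$
Use fresh randomness and $q=p/(4h^2)$ for the $h$-th gradient. With probability at least $1-p$, all sketches are correct, and then (2) always holds.

Global smoothness gives $F(x_i)\le U_i(x_i)$ without probes. So Lemmas 1–3 and (11)–(13) remain valid, and (13) gives the bound on $L$.

The last queried mask needs a separate estimate. Since $F(x_i)-F(u)\ge-D$, (7) gives $|\mathcal M_i\setminus\mathcal M_0|\le\frac43(k_r+D/\gamma_r)$. The other mask sizes are summed as in Theorem 1.

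It remains to bound $b$. Write $k=k_r$ and $\gamma=\gamma_r$. For $l=0$ and for every passed iteration $l$ of the stage,
$$\|v_l-u\|^2\le\frac1\beta\sum_j\Phi_{lj}\le\frac{I^2\gamma k}\beta .$$
The point $x_{i-1}$ is a convex combination of these vectors $v_l$. Hence
$$i\beta\|y_i-x_{i-1}\|\le2\beta\|v_{i-1}-x_{i-1}\|\le4I\sqrt{\beta\gamma k}.$$

Smoothness gives $\|\nabla F(x)\|^2\le2\beta(F(x)-\inf F)$. For $i\ge2$, (7) therefore yields
$$i^2\|\nabla F(x_{i-1})\|^2\le2\beta i^2\Big(\frac{I^2\gamma k}{A_{i-1}}+D\Big)\le\beta I^2(8\gamma k+2D).$$
For $i=1$,
$$\|\nabla F(x_0)\|\le\|\nabla F(u)\|+\beta\|x_0-u\|\le\sqrt{2\beta D}+I\sqrt{\beta\gamma k}.$$

Together these bounds give $i^2\|\nabla F(y_i)\|^2=O(\beta I^2(\gamma k+D))$. Thus $b=O(1+k_r+D/\gamma_r)$.

Finally, $\sum_rk_r\le Q=O(\kappa s)$, and $\sum_{r\le\bar r}D/\gamma_r=O(DQ/\varepsilon)$ by (13). Summing over the $I$ iterations of each stage gives the stated traffic. ∎
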